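# A tight factor of two for lifted submodular inequalities in competitive facility location with limited choice rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) maximize net profit in competitive facility location with limited choice rule by means of lifted submodular inequalities. We determine how much the resulting linear programming (LP) bound can be improved by further cuts for individual customers. The bound given by all lifted inequalities is at most twice the bound given by the convex hulls of all single-customer sets. Without lifting, this ratio is unbounded as soon as a customer considers two facilities. For every consideration set size $\gamma\ge2$, we construct instances in which the lifted ratio approaches $2-1/\gamma$, however the lifting is performed. Hence the worst-case ratio is exactly $2$ when $\gamma$ is unrestricted. We also show that it is exactly $3/2$ when $\gamma=2$. Finally, we prove that computing a lifted inequality for a prescribed set and ordering is NP-hard when $\gamma$ is part of the input, whereas cuts with closed-form coefficients already achieve the factor $2$.

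## 1 Introduction

A company that enters a market must weigh the cost of opening facilities against the demand they take from its competitors. Under the *limited choice rule* of Lin and Tian (2021), customer $i$ considers only its $\gamma_i$ most attractive open facilities. It divides its buying power among them and an outside option in proportion to utility. Let $u_{ij}\ge0$ be the utility of facility $j\in[n]$ to customer $i\in[m]$, and let $u_{i0}>0$ be that of the outside option. Opening a set $S$ captures the share

$$\Phi_i(S)=\max\left\{\frac{\sum_{j\in T}u_{ij}}{u_{i0}+\sum_{j\in T}u_{ij}}:\ T\subseteq S,\ |T|\le\gamma_i\right\}.$$

With buying powers $b_i\ge0$ and fixed costs $f_j$, the problem is

$$z^*=\max_{S\subseteq[n]}\ \sum_{i\in[m]}b_i\Phi_i(S)-\sum_{j\in S}f_j.\tag{CFLPLCR}$$

The branch-and-cut algorithms for this problem approximate each $\Phi_i$ separately. We ask how much room for improvement this approach still has.

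### 1.1 Literature review

Nemhauser and Wolsey (1981) linearized submodular functions with two families of inequalities. Ljubić and Moreno (2018) applied them to the proportional rule, where $\gamma_i\ge n$. For general $\gamma_i$, Lin and Tian (2021) used Benders cuts. Chen et al. (2024) then proved that $\Phi_i$ is submodular and that the submodular inequalities give the single-customer convex hull when $\gamma_i=1$. For larger $\gamma_i$, they lifted both families sequentially to facets and observed large computational gains.

For a concave function of a linear form, lifting was developed by Ahmed and Atamtürk (2011), Shi et al. (2022) and Li et al. (2026). Qian et al. (2026) obtained complete descriptions by lifting, but for epigraphs, which correspond to minimization. We know of no earlier comparison of the lifted net-profit bound with the convex hull bound for $\gamma_i\ge2$, even under the proportional rule.

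The closest quantitative result is due to Calinescu et al. (2007). It implies that the submodular inequalities overestimate the concave closure of a nonnegative monotone submodular function by a factor of at most $e/(e-1)$. This controls revenue, but gives no ratio once fixed costs are subtracted. We compare relaxations by scaling, as do Goemans (1995) and Bodur et al. (2018).

### 1.2 Contributions

Let $z^{\rm SI}$, $z^{\rm LSI}$ and $z^{\rm H}$ be the LP bounds given by all submodular inequalities, all lifted submodular inequalities, and all valid single-customer inequalities, respectively.

- We prove that $z^{\rm LSI}\le2z^{\rm H}$ on every instance, and that $z^{\rm LSI}\le\frac32z^{\rm H}$ if all $\gamma_i\le2$. In contrast, $z^{\rm SI}/z^{\rm H}$ can grow linearly in $n$ for each fixed $\gamma\ge2$.
- For each $\gamma\ge2$, we construct one-customer instances in which $z^{\rm LSI}/z^{\rm H}$ approaches $2-1/\gamma$. Both constants above are therefore best possible. The construction also applies to simultaneous and approximate lifting of the same seed inequalities.
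- We give a linear-time separation routine, for sorted utilities, that achieves the factor $2$. We also prove that exact lifting in a prescribed order is NP-hard when $\gamma$ is part of the input.

For a fixed $\gamma\ge3$, these results place the worst-case ratio in $[2-1/\gamma,\,2]$. We do not determine it exactly.

### 1.3 Organization and notations

Section 2 defines the relaxations, Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 concludes. Three proofs are deferred to the appendices.

We write $[n]=\{1,\dots,n\}$, $u(T)=\sum_{j\in T}u_j$ and $a^+=\max\{a,0\}$. Braces around single elements are omitted in unions and differences.

## 2 Problem formulation

### 2.1 Three LP relaxations

Fix a customer and drop its index. Scale and sort the utilities so that $u_0=1$ and $u_1\ge\dots\ge u_n$. With $g(z)=z/(1+z)$, the value $\Phi(T)$ is $g$ applied to the sum of the $\gamma$ largest utilities in $T$. Put $\rho_j(T)=\Phi(T\cup j)-\Phi(T)$ and

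$$\mathcal X=\{(w,x)\in\mathbb R\times\{0,1\}^n:\ w\le\Phi(\{j:x_j=1\})\}.$$

For $S\subseteq[n]$, consider

$$w\le\Phi(S)+\sum_{j\notin S}\rho_j(S)x_j-\sum_{j\in S}\eta_j(1-x_j),\tag{1}$$

$$w\le\Phi(S)-\sum_{j\in S}\rho_j(S\setminus j)(1-x_j)+\sum_{j\notin S}\zeta_jx_j.\tag{2}$$

The *submodular inequalities* have $\eta_j=\rho_j([n]\setminus j)$ and $\zeta_j=\rho_j(\varnothing)$. The *lifted submodular inequalities* start from a seed in which the variables of the last sum are fixed, to $1$ in (1) and to $0$ in (2). These variables are released in some order, and each receives the strongest valid coefficient.

We write every inequality as $w\le c+\beta^\top x$. In the lifted form of (2), let $N$ consist of $S$ and the indices lifted before $j$. Then

$$\beta_j=\max_{T\subseteq N}\{\Phi(T\cup j)-\beta(T)\}-c.\tag{3}$$

Each of our LPs maximizes $\sum_ib_iw_i-f^\top x$ over $x\in[0,1]^n$. For $z^{\rm SI}$ and $z^{\rm LSI}$, we impose the respective inequalities for all customers, sets and orderings. For $z^{\rm H}$, we impose $(w_i,x)\in\operatorname{conv}(\mathcal X_i)$ for all $i$.

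We use three facts from Chen et al. (2024):

- $\Phi$ is submodular (Theorem 3.2).
- For $\gamma=1$, the submodular inequalities and variable bounds describe $\operatorname{conv}(\mathcal X)$ (Theorem 3.8).
- The lifted inequalities have $\beta\ge0$ and imply the unlifted ones (Theorem 4.4 and Corollary 4.5).

Thus $z^{\rm SI}\ge z^{\rm LSI}\ge z^{\rm H}\ge z^*\ge0$. When $m=1$, we have $z^{\rm H}=z^*$.

The *slack* of a set $T$ is $\sigma(T)=c+\beta(T)-\Phi(T)$, and $T$ is *tight* if $\sigma(T)=0$. An inequality is valid exactly when all slacks are nonnegative. In that case,

$$\beta_j\ge\rho_j(R)\quad\text{for every tight set }R\text{ and every }j\notin R.\tag{4}$$

A facility of utility zero has coefficient zero in a lifted inequality (2), and by (3) it does not affect the other coefficients. We may therefore append such facilities freely.

### 2.2 Weakness of the submodular inequalities

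**Proposition 2.1.** *For all $\gamma\ge2$ and $k\ge1$, there is an instance with one customer and $n=k+\gamma+1$ facilities such that $z^*>0$ and $z^{\rm SI}\ge\frac{k}{\gamma+2}z^*$.*

The proof is in Appendix A. There and in Section 4, we use the *overlap* $I(T)=\sum_{j\in T}g(u_j)-\Phi(T)\ge0$ and the *discounts* $d_j=g(u_j)-\beta_j$. Validity then reads

$$d(T)\le c+I(T)\quad\text{for all }T,\tag{5}$$

with equality on tight sets. In particular, $c\ge0$ and $d_j\le c$. Submodularity gives

$$I(T\cup j)\ge I(T)+I(\{j,l\})\quad\text{for }l\in T,\ j\notin T,\tag{6}$$

and direct calculation gives, for $a,b\ge0$,

$$g(a)+g(b)-g(a+b)=\frac{ab(2+a+b)}{(1+a)(1+b)(1+a+b)}\le2ab.\tag{7}$$

## 3 An upper bound for lifted submodular inequalities

**Theorem 3.1.** *Every instance of (CFLPLCR) satisfies $z^{\rm LSI}\le2z^{\rm H}$. If $\gamma_i\le2$ for all $i$, then $z^{\rm LSI}\le\frac32z^{\rm H}$.*

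To prove this, we select one lifted inequality for a given point $x$ and decompose $x$ into sets whose total slack is small.

### 3.1 A lifted inequality with explicit coefficient bounds

Let $\gamma\ge2$ and choose indices $s_1<\dots<s_{\gamma+1}$. Define

$$\theta=u_{s_{\gamma+1}},\qquad v_j=(u_j-\theta)^+,\qquad a_i=v_{s_i},\qquad A=a_2+\dots+a_\gamma,$$

$$G(z)=g(\gamma\theta+z),\qquad\psi(z)=G(A+z)-G(A).$$

Then $\Phi(T)\le G(v(T))$ for all $T$. Equality holds if $T$ consists of $\gamma$ facilities of utility at least $\theta$.

Take (2) with $S=\{s_1,\dots,s_\gamma\}\cup\{j:j\ge s_{\gamma+1}\}$, and lift the other variables in decreasing order of index. We call the result the *inequality of $(s_1,\dots,s_{\gamma+1})$*. Its seed gives $\beta_j=0$ for $j\ge s_{\gamma+1}$, and

$$\beta_{s_i}=G(A+a_1)-G(A+a_1-a_i),\qquad c=G(A)-\sum_{i=2}^\gamma\beta_{s_i}.\tag{8}$$

**Lemma 3.2.** *The inequality of $(s_1,\dots,s_{\gamma+1})$ satisfies:*

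*(i) $\beta_j\le\psi(v_j)$ for $j\ge s_1$, with equality if $j\notin S$;*

*(ii) $\beta_j\le\beta_{s_1}+g(u_j)-g(u_{s_1})$ for $j<s_1$.*

The proof is in Appendix B. These bounds control the slack of two kinds of sets.

**Lemma 3.3.** *Let $\Delta=G(A)-\sum_{i=2}^\gamma\psi(a_i)$.*

*(i) If $T=\{t_1<\dots<t_\gamma\}$ and $s_i\le t_i\le s_{i+1}$ for all $i$, then $\sigma(T)\le c-\Delta$.*

*(ii) If $j\le s_1$, then $\sigma(\{j\})\le(1-1/\gamma)\Delta$. In particular, $\Delta\ge0$.*

*Proof.* (i) Put $y_i=v_{t_i}-a_{i+1}\in[0,a_i-a_{i+1}]$ and $Y_i=\sum_{l>i}y_l$. Since $a_{\gamma+1}=0$, we have $Y_i\le a_{i+1}$ and $v(T)=A+\sum_iy_i$. By concavity and Lemma 3.2(i),

$$\begin{aligned}\Phi(T)-G(A)&=\sum_{i=1}^\gamma[\psi(Y_i+y_i)-\psi(Y_i)]\\&\ge\sum_{i=1}^\gamma[\psi(v_{t_i})-\psi(a_{i+1})]\ \ge\ \beta(T)-\sum_{i=2}^\gamma\psi(a_i).\end{aligned}$$

Rearranging gives (i).

(ii) Lemma 3.2(ii) and (8) give

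$$\sigma(\{j\})\le\sigma(\{s_1\})=G(a_1)-g(\theta+a_1)+E,\tag{9}$$

where $E=G(A+a_1)-G(a_1)-\sum_{i=2}^\gamma\beta_{s_i}$. For every $z\ge0$, concavity yields

$$G(z)-g(\theta+z)\le g(\gamma\theta)-g(\theta)\le(1-1/\gamma)G(0).\tag{10}$$

It remains to show that $E\le(1-1/\gamma)(\Delta-G(0))$. Put $M=1+\gamma\theta$, $V=M+A+a_1$ and $Q=\sum_{i=2}^\gamma a_i^2$. Using $G(z)=1-1/(M+z)$ and $a_i\le a_1$, we obtain

$$E=\sum_{i=2}^\gamma\frac{a_i(A-a_i)}{(M+a_1)(V-a_i)V}\le\frac{A^2-Q}{M(M+A)V},$$

$$\Delta-G(0)=\sum_{i=2}^\gamma\frac{a_i(A+a_i)}{M(M+A)(M+A+a_i)}\ge\frac{A^2+Q}{M(M+A)V}.$$

By the Cauchy–Schwarz inequality, $A^2\le(\gamma-1)Q$. This is equivalent to $A^2-Q\le(1-2/\gamma)(A^2+Q)$, which completes the proof. ∎

### 3.2 Decomposition of a fractional point

A *packing* of $x\in[0,1]^n$ assigns weights $\lambda_T\ge0$ to sets so that $\sum_{T\ni j}\lambda_T\le x_j$ for all $j$. Its *weight* is $t=\sum_T\lambda_T$, and its *value* is $\sum_T\lambda_T\Phi(T)$. Since $\Phi$ is monotone, $\operatorname{conv}(\mathcal X)$ is closed under decreasing $w$ and increasing $x$ within the cube. Hence $(w,x)/t\in\operatorname{conv}(\mathcal X)$ whenever $t\ge1$ and $w$ is at most the value.

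Suppose that the packing uses all of $x_j$ whenever $\beta_j\ne0$. Then

$$c+\beta^\top x=\sum_T\lambda_T\Phi(T)+\sum_T\lambda_T\sigma(T)-(t-1)c.$$

So $w\le c+\beta^\top x$ implies $(w,x)/t\in\operatorname{conv}(\mathcal X)$, provided that

$$\sum_T\lambda_T\sigma(T)\le(t-1)c.\tag{11}$$

We build packings by sampling a sorted list at regular intervals, as in the rounding arguments of Shmoys and Tardos (1993) and Carr et al. (2000). Give facility $j$ the interval $[\sum_{l<j}x_l,\sum_{l\le j}x_l)$, and let $j(\tau)$ be the facility whose interval contains $\tau$. Append facilities with $u_j=0$ and $x_j=1/2$ until the total length exceeds $\gamma+2$.

**Proposition 3.4.** *Let $\gamma\ge2$, $\kappa\in[1-1/\gamma,1]$ and $x\in[0,\kappa]^n$. Put $s_i=j(1+(i-1)\kappa)$ for $i\in[\gamma+1]$. If $(w,x)$ satisfies the inequality of $(s_1,\dots,s_{\gamma+1})$, then $(w,x)/(1+\kappa)\in\operatorname{conv}(\mathcal X)$.*

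*Proof.* Points at distance at least $\kappa$ belong to different facilities, so the $s_i$ are distinct. Weight the following sets by Lebesgue measure:

- the singletons $\{j(\tau)\}$ for $\tau\in[0,1)$;
- the sets $\{j(\tau),j(\tau+\kappa),\dots,j(\tau+(\gamma-1)\kappa)\}$ for $\tau\in[1,1+\kappa)$.

This packing has weight $1+\kappa$ and uses all of $x_j$ for $j<s_{\gamma+1}$. Lemma 3.3(ii) applies to the singletons, and Lemma 3.3(i) applies to the other sets. The total slack is at most $(1-1/\gamma)\Delta+\kappa(c-\Delta)\le\kappa c$, which is (11). ∎

For $\gamma=2$, the weight $3/2$ suffices without any restriction on $x$.

**Proposition 3.5.** *Let $\gamma=2$ and $x\in[0,1]^n$. If $(w,x)$ satisfies all lifted inequalities (2), then $\frac23(w,x)\in\operatorname{conv}(\mathcal X)$.*

*Proof.* Let $k=j(3/2)$ have the interval $[p,q)$. If $x_k\le1/2$, then $j(\tau)\ne j(\tau+1/2)$ for all $\tau\in[1,3/2]$. The previous proof then applies with $\kappa=1/2$.

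Suppose that $x_k>1/2$, and put $q'=\max\{2,q\}$. Delete $[p,q)$ from $[0,q')$ and close the gap. This leaves an interval $[0,\ell)$ with $\ell=q'-x_k$ and $p\le\ell\le3/2$. Denote its labels by $j'(\tau)$. Put $\tau_0=3/2-x_k$, so that $0<\tau_0<p$.

Use the inequality of $(s_1,s_2,s_3)=(j(\tau_0),k,j(q'))$ and the packing consisting of

- $\{j'(\tau)\}$ for $\tau\in[0,\tau_0)$;
- $\{j'(\tau),k\}$ for $\tau\in[\tau_0,\ell)$;
- $\{k\}$ for $\tau\in[\ell,3/2)$.

This packing has weight $3/2$ and uses all of $x_j$ for $j<s_3$. Here $A=v_k$ and $c+\beta_k=G(A)$, so the pairs are tight by Lemma 3.2(i). We also have $E=0$ in (9), so by (10) every singleton in the packing has slack at most $G(0)/2$. The singletons have total weight $3-q'\le1$. Finally, concavity gives $c=G(a_1)+G(a_2)-G(a_1+a_2)\ge G(0)$. The total slack is therefore at most $c/2$, which is (11). ∎

*Proof of Theorem 3.1.* Let $(w,x)$ attain $z^{\rm LSI}$. If $\gamma_i\ge2$, Proposition 3.4 with $\kappa=1$ gives $(w_i,x)/2\in\operatorname{conv}(\mathcal X_i)$. If $\gamma_i=1$, the same holds because the hull contains both $(w_i,x)$ and the origin. Thus $(w,x)/2$ is feasible for the LP defining $z^{\rm H}$, with value $z^{\rm LSI}/2$. The second statement follows in the same way from Proposition 3.5. ∎

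The proof remains valid if both LPs contain additional linear constraints on $x$ that hold at $x=0$, such as a budget.

### 3.3 Computation of the inequalities

**Corollary 3.6.** *A cutting plane method reaches a valid bound of at most $2z^{\rm H}$ with a separation routine that uses $O(n)$ arithmetic operations per customer and round, once the utilities are sorted.*

*Proof.* We may assume that $\gamma\le n$. For $\gamma=1$, use the exact linear-time routine of Chen et al. (2024, Section 5.2). Otherwise put $s_i=j(i)$, take the seed coefficients from (8), and set the lifted coefficients equal to the bounds in Lemma 3.2. This inequality is valid because the lifted one implies it. The proofs of Lemma 3.3 and Proposition 3.4 use only these bounds, so they apply to it as well. There are finitely many such inequalities, and the proof of Theorem 3.1 applies once no selected inequality is violated. ∎

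Chen et al. (2024, Theorem 4.6) showed that the lifting problem is NP-hard when the previously determined coefficients are arbitrary. That leaves open whether hard coefficients can arise from a submodular seed. Chen and Dai (2021) settled the analogous question for knapsack covers. In Appendix C we prove the following.

**Theorem 3.7.** *Given rational utilities, $\gamma$, a set $S$ and a lifting ordering, it is NP-hard to compute the lifted inequality (2).*

## 4 A matching lower bound

Call a valid inequality *one-sided* if it has a tight set $S$ such that either all sets $S\cup j$ with $j\notin S$ are tight, or all sets $S\setminus j$ with $j\in S$ are tight. Every valid inequality of the form (1) or (2) is one-sided, regardless of how $\eta$ and $\zeta$ are chosen.

**Theorem 4.1.** *Let $\gamma\ge2$ and $0<\varepsilon<1$. There is an instance with one customer, two distinct facility utilities and $z^*>0$ in which the LP bound given by all one-sided inequalities is at least $(2-1/\gamma-2\varepsilon)z^*$.*

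*Proof.* Let $k=\lceil\gamma^2/\varepsilon\rceil$, and let $\delta>0$ be sufficiently small in terms of $\gamma$ and $\varepsilon$. Take $k$ *large* facilities of utility $\delta$ and $k$ *small* facilities of utility $\delta^2$. Let $P$ be the overlap of a large and a small facility, and let $P'$ be that of two large facilities. By (7),

$$P=2\delta^3+O(\delta^4),\qquad P'=2\delta^2+O(\delta^3).$$

The buying power is $1$. A large facility costs $g(\delta)-\gamma P$, and a small one costs $g(\delta^2)-P$. Both costs are positive.

*The optimum.* It suffices to consider sets $T$ with $|T|\le\gamma$. With $r$ large and $s$ small facilities, the profit is $r\gamma P+sP-I(T)$. For $r=0$, this is at most $\gamma P$. For $r\ge1$, (6) gives $I(T)\ge(r-1)P'+sP$. Since $P'\ge\gamma P$, the profit is again at most $\gamma P$. One large facility attains this value, so $z^*=\gamma P$.

*A fractional point.* Let $\bar x_j=1/k$ for large $j$ and $\bar x_j=(\gamma-1)/k$ for small $j$. Put

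$$x=(1-\varepsilon)\bar x,\qquad w=\sum_jg(u_j)x_j-\varepsilon P.$$

The objective value is $(1-\varepsilon)(2\gamma-1)P-\varepsilon P=(2-1/\gamma-2\varepsilon)z^*$. An inequality holds at $(w,x)$ exactly when $d^\top x\le c+\varepsilon P$. It therefore suffices to prove that every one-sided inequality satisfies

$$d^\top\bar x\le(1+\varepsilon)c+\varepsilon P.\tag{12}$$

*Case 1: $c\ge\gamma P/\varepsilon$.* The vector $\bar x$ is the average of the characteristic vectors of the sets with one large and $\gamma-1$ small facilities. By (7), each such set has overlap at most $2(\gamma-1)\delta^3+O(\delta^4)\le\gamma P$. Averaging (5) gives $d^\top\bar x\le c+\gamma P\le(1+\varepsilon)c$.

*Case 2: $c<\gamma P/\varepsilon$.* Now $c=O(\delta^3)$, so $c<g(\delta^2)$ and $(\gamma-1)c<P'$. Every coefficient satisfies $\beta_j\ge g(u_j)-c>0$. A tight set $T$ therefore has at most $\gamma$ elements, since otherwise deleting its least attractive facility would give negative slack. Moreover,

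$$I(T)=d(T)-c\le(\gamma-1)c<P',$$

so $T$ contains at most one large facility.

We claim that some tight set $R$ has at most $\gamma-1$ elements, all of them small. Let $S$ be as in the definition of a one-sided inequality.

- If all sets $S\cup j$ are tight, choose a large $j\notin S$. The restrictions on the tight set $S\cup j$ show that $R=S$ works.
- If all sets $S\setminus j$ are tight, delete a most attractive facility from $S$. If $S$ is empty, take $R=S$.

By (4) and (7), every small $j\notin R$ has $d_j\le2\gamma\delta^4$. All other discounts are at most $c$. Hence

$$d^\top\bar x\le c+\frac{(\gamma-1)^2}{k}c+2\gamma^2\delta^4,$$

which implies (12). ∎

**Corollary 4.2.** *Over instances with $z^{\rm H}>0$, the supremum of $z^{\rm LSI}/z^{\rm H}$ is $2$. If all $\gamma_i\le2$, it is $3/2$. If all $\gamma_i\le\gamma$ for a fixed $\gamma\ge3$, it lies in $[2-1/\gamma,\,2]$.*

The point in the proof has $x_j\le1-1/\gamma$ for all $j$. Thus Proposition 3.4 with $\kappa=1-1/\gamma$ is sharp for every $\gamma\ge2$.

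**Remark 4.3.** The Benders cuts of Lin and Tian (2021) do not remove this point either. They are valid for the continuous relaxation of the allocation model, which allows $w\le g(u^\top x)$ when $\sum_jx_j\le\gamma$. At our point, $g(u^\top x)-w=\varepsilon(1-\varepsilon)\delta^2+O(\delta^3)>0$.

The valid inequality $w\le\gamma P+f^\top x$ closes the entire gap. It is tight at each large singleton. It stays tight when a small facility is added, but not when a large one is added. Improving the worst case thus requires inequalities that are not one-sided.

## 5 Conclusions

Lifting reduces the worst-case ratio between the net-profit LP bound and the single-customer hull bound from infinity to exactly $2$. No family of single-customer cuts can improve the lifted bound by a larger factor, and no other way of lifting the same seeds can lower this worst case. The guarantee needs only closed-form coefficients, although exact lifting is NP-hard.

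The extremal instances have small utilities and thin profit margins, so they need not reflect typical computational behavior. Two constants remain open: the exact ratio for fixed $\gamma\ge3$, and the exact ratio under the proportional rule. Our upper bound covers the proportional rule, but our examples do not.

## References

Ahmed, S., Atamtürk, A. (2011). Maximizing a class of submodular utility functions. *Math. Program.* 128.

Bodur, M., Del Pia, A., Dey, S. S., Molinaro, M., Pokutta, S. (2018). Aggregation-based cutting-planes for packing and covering integer programs. *Math. Program.* 171.

Calinescu, G., Chekuri, C., Pál, M., Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *Proc. IPCO*.

Carr, R. D., Fleischer, L. K., Leung, V. J., Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*.

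Chen, W.-K., Dai, Y.-H. (2021). On the complexity of sequentially lifting cover inequalities for the knapsack polytope. *Sci. China Math.* 64.

Chen, W.-K., Zhang, W.-Y., Wang, Y.-R., Gelareh, S., Dai, Y.-H. (2024). An efficient branch-and-cut approach for large-scale competitive facility location problems with limited choice rule. arXiv:2406.05775.

Goemans, M. X. (1995). Worst-case comparison of valid inequalities for the TSP. *Math. Program.* 69.

Gomory, R. E., Johnson, E. L. (1972). Some continuous functions related to corner polyhedra. *Math. Program.* 3.

Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H. (2026). On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358.

Lin, Y. H., Tian, Q. (2021). Branch-and-cut approach based on generalized Benders decomposition for facility location with limited choice rule. *Eur. J. Oper. Res.* 293.

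Ljubić, I., Moreno, E. (2018). Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *Eur. J. Oper. Res.* 266.

Nemhauser, G. L., Wolsey, L. A. (1981). Maximizing submodular set functions: formulations and analysis of algorithms. *Ann. Discrete Math.* 11.

Qian, W., Li, K., Chen, W.-K., Dai, Y.-H. (2026). Polyhedral results for two classes of submodular sets with GUB constraints. arXiv:2601.18360.

Shi, X., Prokopyev, O. A., Zeng, B. (2022). Sequence independent lifting for a set of submodular maximization problems. *Math. Program.* 196.

Shmoys, D. B., Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Math. Program.* 62.

## Appendix A. Proof of Proposition 2.1

Take $\gamma+1$ facilities of utility $1$ and a set $J$ of $k$ facilities with utilities $\delta,\delta^2,\dots,\delta^k$, where $\delta=1/(10k)$. Let $\pi>0$ be the smallest overlap of two facilities. Put $b_1=1$ and $f_j=g(u_j)-\pi>0$. By (6), a nonempty set $T$ has profit $|T|\pi-I(T)\le\pi$, with equality for singletons. Thus $z^*=\pi$.

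Let $x_j=1/(\gamma+2)$ on $J$ and $x_j=0$ elsewhere, and let $w=\sum_jg(u_j)x_j$. This point has objective value $k\pi/(\gamma+2)$. It is feasible if every submodular inequality satisfies $d(J)\le(\gamma+2)c$.

In (1), all $\eta_j$ vanish, so $c=\Phi(S)$. If $S=\varnothing$, then $d=0$. If $S\not\subseteq J$, then $c\ge1/2\ge u(J)\ge d(J)$. Otherwise, let $s$ be the largest utility in $S$. Then $c\ge s/2$ and $u(S)\le s/(1-\delta)$. Because $\gamma\ge2$, adding $j\in J\setminus S$ displaces a utility of at most $\delta s$. Since $g$ is $1$-Lipschitz, (7) gives $d_j\le\delta s+2u(S)u_j\le5\delta s$. Hence

$$d(J)\le\frac{s}{1-\delta}+5k\delta s\le2s\le4c.$$

In (2), $d_j=0$ outside $S$. The at most $\gamma$ considered facilities of $S$ contribute at most $\gamma c$. Every other $j\in S\cap J$ has $d_j=g(u_j)\le c$. Each of these values is at most half the preceding one, so their sum is at most $2c$. ∎

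## Appendix B. Proof of Lemma 3.2

**(i)** For $j\in S$, the bound follows from (8) and concavity. For $j\notin S$, the formula agrees with the lifting function of Ahmed and Atamtürk (2011) and Shi et al. (2022), applied to $G$. We verify it with a periodic subadditive function, in the manner of Gomory and Johnson (1972).

Since $S\setminus s_1$ is tight, (4) gives $\beta_j\ge\psi(v_j)$ for every lifted $j>s_1$. Define $\bar\beta$ on $\{s_1,\dots,n\}$ by $\bar\beta_j=\beta_j$ on $S$ and $\bar\beta_j=\psi(v_j)$ elsewhere. It suffices to prove that $(c,\bar\beta)$ is valid on this ground set. Induction on (3) then gives $\beta_j=\bar\beta_j$.

If $a_1=0$, then $\bar\beta=0$ and $c=G(0)$, so validity is immediate. Otherwise put $\mu=\psi(a_1)/a_1$ and $H(z)=\psi(z)-\mu z$ for $z\ge-A$. This function is concave and vanishes at $0$ and $a_1$. Let $\tilde H$ be the $a_1$-periodic extension of its restriction to $[0,a_1]$. Then $H\le\tilde H$.

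The function $\tilde H$ is subadditive. For $y,y'\in[0,a_1]$ with $y+y'\le a_1$, this follows from concavity and $H(0)=0$. If $y+y'>a_1$, apply the same argument to $z\mapsto H(a_1-z)$ at $a_1-y$ and $a_1-y'$.

We have $\bar\beta_j=\mu v_j+\tilde H(v_j)$ outside $S$, and $\beta_{s_i}=\mu a_i-\tilde H(-a_i)$. For $T\subseteq\{s_1,\dots,n\}$, put

$$R=\{i\in[\gamma]:s_i\notin T\},\qquad y=v(T\setminus S)-\sum_{i\in R}a_i.$$

Then $v(T)=A+a_1+y$, and

$$\begin{aligned}\Phi(T)&\le G(A+a_1)+\mu y+H(a_1+y)\\&\le G(A+a_1)+\mu y+\sum_{j\in T\setminus S}\tilde H(v_j)+\sum_{i\in R}\tilde H(-a_i)=c+\bar\beta(T).\end{aligned}$$

**(ii)** Append $\gamma$ facilities of utility zero. When $j<s_1$ is lifted, it is at least as attractive as every facility already present. Since $\beta\ge0$, (3) becomes

$$c+\beta_j=\max\{g(u(T)+u_j)-\beta(T):\ T\subseteq\{j+1,\dots,n\},\ |T|=\gamma-1\}.$$

By concavity, it suffices to show that every such $T$ satisfies

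$$g(u(T)+u_{s_1})-\beta(T)\le c+\beta_{s_1}.\tag{13}$$

Let $K=\{s_1,\dots,s_{\gamma+1}\}$ and $U=u(K)$. For each $r\in K$, the set $K\setminus r$ is tight and $\beta_r=g(U-\theta)-g(U-u_r)$. Choose $T$ to maximize the left side of (13) and, subject to this, to maximize $u(T)$. Put $z=u(T)+u_{s_1}$, and let $r$ be a most attractive facility in $K\setminus T$.

We first show that $z\ge U-u_r$. Suppose not. Then some $l\in T\setminus K$ has $u_l<u_r$, because otherwise $|K\setminus T|=|T\setminus K|+2$ would give $U\le u(T)+2u_r\le z+u_r$. Put $h=u_r-\max\{u_l,\theta\}\ge0$. Applying (4) to $K\setminus r$ gives $\beta_l\ge g(U-\theta-h)-g(U-u_r)$. Since $z<U-u_r\le U-\theta-h$, we obtain

$$\beta_r-\beta_l\le g(U-\theta)-g(U-\theta-h)\le g(z+h)-g(z)\le g(z+u_r-u_l)-g(z).$$

Replacing $l$ by $r$ therefore increases $u(T)$ without decreasing the left side of (13). This contradicts the choice of $T$.

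Validity at $T\cup r$, followed by concavity and $z\ge U-u_r$, now gives

$$\begin{aligned}g(z)-\beta(T)&\le c+\beta_r+g(z)-g(z-u_{s_1}+u_r)\\&\le c+\beta_r+g(U-u_r)-g(U-u_{s_1})=c+\beta_{s_1}.\end{aligned}$$

This proves (13). ∎

## Appendix C. Proof of Theorem 3.7

We reduce from subset sum with positive integers $h_1<\dots<h_k<2h_1$ and target $\tau$. This case is NP-hard: start from an instance with distinct integers, add a large constant to each, and try every cardinality. Put $h_0=0$, $r_i=(h_{i-1}+h_i)/2$ for $i\in[k]$, and $r_{k+1}=\tau$.

Below, $\varepsilon>0$ is sufficiently small. All constants hidden in $O(\cdot)$ are polynomial in $k$, $h_k$ and $\tau$, so a rational $\varepsilon$ of polynomial encoding length suffices.

*Construction.* Let $\gamma=k+2$. The set $S$ consists of $\gamma$ *regular* facilities of utility $1/\gamma$ and one facility $e$ of utility $1/\gamma-2\varepsilon h_k$. For $i\in[k]$, add a facility $p_i$ of utility $1/\gamma-\varepsilon h_i$. For $i\in[k+1]$, add a facility $q_i$ such that $q_i$, $e$ and $k$ regular facilities have total utility $7+\varepsilon r_i$. Lift in the order

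$$q_1,p_1,q_2,p_2,\dots,q_k,p_k,q_{k+1}.$$

In the seed, $\beta_e=0$ and $c=1/2+O(\varepsilon)$. Each regular facility has coefficient $\alpha=g(1)-g(1-2\varepsilon h_k)=O(\varepsilon)$.

For $D\subseteq[k]$, let $T_i(D)$ consist of $q_i$, $e$, the facilities $p_l$ with $l\in D$, and $k-|D|$ regular facilities. Its utility is $7+\varepsilon(r_i-h(D))$. We interpret $D=\{0\}$ as the empty set.

*The first $2k$ coefficients.* For $i=1,\dots,k$, define $\beta_{q_i}$ by making $T_i(\{i-1\})$ tight, and then define $\beta_{p_i}$ by making $T_i(\{i\})$ tight. Each defining set contains only the new facility and earlier ones. These are therefore the sequential lifting coefficients, provided that the resulting inequality is valid on all facilities other than $q_{k+1}$.

From $g(7+y)=7/8+y/64-y^2/512+O(|y|^3)$, we get

$$\beta_{p_i}=\alpha-\varepsilon h_i/64+O(\varepsilon^3),\qquad\beta_{q_i}=3/8+O(\varepsilon).$$

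We check validity according to how many of $q_1,\dots,q_k$ a set contains.

- *None.* Lemma 3.2(i), applied to $S$ and the $p_i$, gives the valid coefficients $\psi(v_{p_i})=\alpha-\varepsilon h_i/4+O(\varepsilon^2)$. Ours are larger.
- *At least two.* The right side of the inequality is at least $5/4-O(\varepsilon)>1$.
- *Exactly one, say $q_i$.* A set of minimum slack can be taken to have exactly $\gamma$ elements, because filling a free place with a regular facility gains at least $1/(100\gamma)$ and costs $O(\varepsilon)$. It can also be taken to contain $e$. Indeed, replacing a facility $j\ne q_i$ by $e$ saves $\beta_j\ge\psi(v_j)\ge v_j/4$ and loses at most $v_j/49$. So only the sets $T_i(D)$ need to be checked.

For these sets, the expansion of $g$ gives

$$\sigma(T_i(D))=\frac{\varepsilon^2}{512}\,(h(D)-h_{i-1})(h(D)-h_i)+O(\varepsilon^3).$$

Since $h_k<2h_1$, the product is a positive integer unless $D$ is $\{i-1\}$ or $\{i\}$. In those two cases the slack is zero by definition. This proves validity.

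*The last coefficient.* By the same exchanges, the maximum in (3) for $q_{k+1}$ is attained at some $T_{k+1}(D)\setminus q_{k+1}$. A set containing another $q_i$ gives at most $5/8+O(\varepsilon)$ and cannot be optimal. Consequently,

$$c+k\alpha+\beta_{q_{k+1}}=\frac78+\frac{\varepsilon\tau}{64}-\frac{\varepsilon^2}{512}\min_{D\subseteq[k]}(\tau-h(D))^2+O(\varepsilon^3).$$

The last lifting coefficient thus determines whether some subset has sum $\tau$. ∎
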